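# The Adjusted Subgraph: Cutting a Sample of Another Density out of a Neighborhood Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a neighborhood graph on $n$ points drawn from an unknown density $p$ on an unknown $d$-dimensional manifold. Re-weighting its edges can make cuts and volumes imitate those of a sample from $p^\alpha$, for example a uniform sample. We ask for $m$ vertices that are close in total variation to an i.i.d. sample from $p^\alpha$, so that every graph statistic is corrected at once. We determine how large $m$ can be for densities of Hölder smoothness $\beta\ne d/2$. For $\beta>d/2$ a constant fraction of the vertices can be kept, and we find the optimal fraction. If $|\alpha|\le1$, it is the same as if $p$ were known. For $\beta<d/2$ we find the optimal power of $n$, without logarithmic gaps. It is $n^{2\beta/d}$ for all $\alpha<1$, and for $\alpha>1$ its exponent jumps at every integer. The optimal rules need no coordinates, only a weighted $k$-nearest neighbor graph with $k/\log n\to\infty$.

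## 1. Introduction

Suppose that a graph $G$ was built on a sample from a density $p$, and that we would rather have had a sample from $\overline p$. Often $\overline p$ is uniform, because we care about the geometry of the data and not about where measurements happened to be taken. Kurras, von Luxburg and Blanchard (2014) asked how to treat $G$ as if it came from $\overline p$. Their $\mathbf f$-adjusted graph gives cuts and volumes the right limits. With powers of the degrees it reaches every target $\overline p\propto p^\alpha$, although $p$ is unknown.

This corrects the limits of two quantities. Hop distances, subgraph counts and the fluctuations of eigenvectors can still reveal $p$, and each needs its own correction and its own proof. We therefore take the "as if" literally. We delete vertices so that what remains has, up to a vanishing total variation error, the *law* of a graph built on an i.i.d. sample from $\overline p$. The question is how many vertices can stay.

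The obvious method is rejection sampling with an estimate $\hat p$. Its usual analysis needs $m\|\hat p-p\|_2^2\to0$, which for smoothness $\beta$ means $m\ll n^{2\beta/(2\beta+d)}$. This is a vanishing fraction of the data for every $\beta$. We show that the accuracy of density estimation is not the true limit:

(a) For $\beta>d/2$, linearly many vertices can be kept. We find the optimal constant at each $p$ (Theorem 4.1).

(b) For $\beta<d/2$, we find the optimal order of $m$ for every $\alpha$. Sharpening a density turns out to be easier than flattening it (Theorem 4.2).

(c) The density can be removed even when only the adjacency matrix of an unweighted $r$-graph is given (Theorem 4.3).

All proofs are in the supplement that follows the references.

## 2. Applications

Two examples show what a guarantee in total variation provides.

### 2.1. Reducing to uniform sampling

Many results in manifold learning and stochastic topology assume uniform sampling. Consider any statement that holds with probability tending to one for uniform samples on a closed manifold $M$. By Theorem 4.1 it also holds for a subset of $(1-o(1))\,n\operatorname{vol}(M)\min p$ points of a non-uniform sample, provided that $\beta>d/2$. The subset is computed from the graph. Thus polynomial convergence rates carry over up to a constant, and limit laws carry over unchanged.

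### 2.2. Inference after a density shift

Let vertex $i$ carry a measurement $t_i$, such that the pairs $(x_i,t_i)$ are i.i.d. Synthetic positions are useless here, because nothing was measured at them. Our rules select existing vertices and never look at the $t_i$. Hence the selected pairs are close in total variation to i.i.d. pairs with design density $\overline p$. Any test or confidence set made for that design keeps its asymptotic level.

## 3. The Adjusted Subgraph

### 3.1. Notation

Let $M$ be a compact $C^\infty$ submanifold of a Euclidean space, without boundary, of dimension $d\ge1$ and volume $V$. Densities refer to its volume measure, and $\mathbb B(x,s)$ is the Euclidean ball intersected with $M$. For $\beta>0$ put $q=\lceil\beta\rceil$. The space $C^\beta$ consists of the functions whose derivatives of order $q-1$ are Hölder continuous of order $\beta-q+1$. Fix $B>|\log V|$ and let
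$$\mathcal P=\{\text{densities }p:\ \|\log p\|_{C^\beta}\le B\}.$$
Fix a real $\alpha\neq1$ and write $p_\alpha=p^\alpha/\int p^\alpha$. The sample $x_1,\dots,x_n$ is i.i.d. from some $p\in\mathcal P$.

### 3.2. Problem statement

A **rule** is a randomized map from the sample to $m$ distinct vertices $i_1,\dots,i_m$. It may depend on $M$, but not on $p$. Its error is
$$\operatorname{err}(p)=d_{TV}\big(\operatorname{law}(x_{i_1},\dots,x_{i_m}),\ p_\alpha^{\otimes m}\big).$$
Fix any sequence $k=k_n$ with $k/\log n\to\infty$. A **graph rule** sees only $n,m,d,\alpha,\beta,B$ and the $k$-nearest neighbor graph with its edge lengths. Gaussian edge weights of known bandwidth determine these lengths.

**Subgraph Adjustment Problem.** *For which $m$ is there a rule whose error tends to zero?*

We call the subgraph induced on the selected vertices the **adjusted subgraph**. Any graph built on these vertices is within $\operatorname{err}(p)$ of the same construction on a true sample from $p_\alpha$. For Gaussian graphs and $r$-graphs, that construction is the adjusted subgraph itself.

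### 3.3. Relation to f-scaling

The $\mathbf f$-scaling of a weight matrix $W$ with degree vector $\mathbf d$ is $SWS$, where $S=\operatorname{diag}(\sqrt{\mathbf f/\mathbf d})$. For $\mathbf f=\mathbf d^{2\alpha-1}$ its cuts imitate those of a sample from $p_\alpha$. The adjusted subgraph also has the form $SWS$, now with a random diagonal of zeros and ones. It can thus be read as a randomized rounding of $\mathbf f$-scaling. The difficulty is to round so that neither the bias nor the noise of a density estimate leaves a trace.

## 4. The Size of the Adjusted Subgraph

### 4.1. Smooth densities

There are two obstructions. First, no region can contain more selected points than sample points. This suggests $m\,p_\alpha\le n\,p$. Second, a local perturbation of $\log p$ appears in $\log p_\alpha$ multiplied by $\alpha$, and selection cannot create Fisher information. This suggests $\alpha^2m\,p_\alpha\le n\,p$. Together they lead to
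$$\kappa(p)=\frac1{\max\{1,\alpha^2\}}\ \min_{x\in M}\frac{p(x)}{p_\alpha(x)}.$$
Above smoothness $d/2$ there is no further obstruction.

**Theorem 4.1 (Optimal Fraction).** *Let $\beta>d/2$ and $0<\eta<1$.*

*(i) There are graph rules with $\operatorname{err}(p)\to0$, uniformly over all $p\in\mathcal P$ and $m\le(1-\eta)\kappa(p)n$.*

*(ii) Let $p_0$ be a density with $\|\log p_0\|_{C^\beta}<B$, and let $m\ge(1+\eta)\kappa(p_0)n$. For every sequence of rules and every $C^\beta$-neighborhood $\mathcal U$ of $p_0$ in $\mathcal P$, we have $\sup_{p\in\mathcal U}\operatorname{err}(p)\to1$.*

### 4.2. Rough densities

Below the spacing $n^{-1/d}$, the sample cannot resolve the fluctuations of $p$. They have size $n^{-\beta/d}$, and an isolated selected point inherits them with exponent $1$ instead of $\alpha$. This becomes detectable when $m\gg n^{2\beta/d}$.

A point with $j$ unusually close neighbors inherits the fluctuations with exponent $j+1$. Mixing such points produces exponents above $1$, but none below. To reach $\alpha>1$ we need points with $\lceil\alpha\rceil-1$ close neighbors, and these are scarce. Moreover, selection probabilities cannot be negative, which limits the benefit of smoothness beyond two derivatives. These effects give the exponent
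$$\rho=\begin{cases}\dfrac{2\beta}d,&\alpha<1,\\[2mm]1-\dfrac{K(d-2\beta)}{Kd+2\theta},&\alpha>1,\end{cases}\qquad K=\lceil\alpha\rceil-1,\quad\theta=\min\Big\{\beta,\frac{2(d+\beta)}{d+2}\Big\}.$$
Note that $\theta=\beta$ exactly when $\beta\le2$.

**Theorem 4.2 (Optimal Exponent).** *Let $\beta<d/2$. There is a constant $C$ such that the following holds for every fixed $t>0$ and $m=\lfloor tn^\rho\rfloor$.*

*(i) Some graph rules satisfy $\limsup_n\sup_{p\in\mathcal P}\operatorname{err}(p)\le C\sqrt t$.*

*(ii) All rules satisfy $\liminf_n\sup_{p\in\mathcal P}\operatorname{err}(p)\ge1-C/t$.*

So the minimax error tends to zero for $m\ll n^\rho$ and to one for $m\gg n^\rho$.

### 4.3. Unweighted graphs

The unweighted $r$-graph joins points at distance at most $r$. Its degrees measure the density together with the volume of small balls, which depends on curvature. The dependence on $p$ can still be corrected to high order, at the price of a small factor that is purely geometric.

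**Theorem 4.3 (Adjacency Matrix Only).** *Let $\beta>0$, $r\to0$ and $nr^d/\log n\to\infty$. There is a function $v=1+O(r^2)$ on $M$, depending only on $M,r,\beta$, with the following property. For $m\to\infty$ with $m\le cn$, some rule that sees only the unweighted $r$-graph and $n,m,r,d,\alpha,\beta,B$ selects points within total variation distance*
$$C\sqrt m\,r^\beta+o(1)$$
*of an i.i.d. sample from the density proportional to $p^\alpha v^{1-\alpha}$. This holds uniformly over $\mathcal P$. The factor $v$ can be omitted if $\beta\le2$, or if rigid motions act transitively on $M$.*

### 4.4. Consequences

(1) For $\beta>d/2$ and $|\alpha|\le1$, the fraction $\kappa(p)$ is the acceptance rate of rejection sampling with *known* $p$. Ignorance of the density, the manifold and the coordinates costs nothing to first order. This covers the counterparts of the $\mathbf d^{-1}$-adjusted graph ($\alpha=0$) and the $\mathbf 1$-adjusted graph ($\alpha=1/2$).

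(2) For $\beta>d/2$ and $|\alpha|>1$, this ignorance costs exactly the factor $\alpha^2$.

(3) For Lipschitz densities in dimension four, the optimal size is $n^{1/2}$ for $\alpha<1$, $n^{2/3}$ for $1<\alpha\le2$, and $n^{3/5}$ for $2<\alpha\le3$. The plug-in bound gives $n^{1/3}$.

(4) Let $\beta>d/2$, $\alpha=0$ and $\log n\ll nr^d\le n^{o(1)}$. Then the adjacency matrix alone yields an induced subgraph of linear size whose law is asymptotically free of $p$.

## 5. Further Related Work

Density normalization of graph Laplacians goes back to Coifman and Lafon (2006). Like $\mathbf f$-adjusting, it corrects specific limits. Divol (2022) generates nearly uniform points on an estimate of the manifold. These are new points, and the guarantee is in Wasserstein distance. Hassanaly et al. (2022) select data by rejection with an estimated density. Thams et al. (2021) resample in order to test hypotheses under a distribution shift. Their resampling scheme keeps $o(\sqrt n)$ points, with known or well estimated weights, and they also discuss rejection sampling. We know of no earlier determination of the optimal size when the density is unknown.

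Converting samples without learning their distribution is the theme of sampling correctors (Canonne et al., 2018) and sample amplification (Axelrod et al., 2022). As in the latter work, we prove Theorem 4.1(ii) by comparing estimation risks. The recent preprint *Exact Probability Powering* (2027) samples from integer powers of a discrete distribution at the cost of finding collisions. Close neighbors play the role of collisions in Section C.2. The threshold $d/2$ parallels the threshold $1/2$ for asymptotic equivalence in one-dimensional density estimation (Nussbaum, 1996; Brown and Zhang, 1998).

We borrow several tools. Bernoulli factories are due to Keane and O'Brien (1994). We use the fast factories of Nacu and Peres (2005), as well as the random truncation of power series found there. Higher-order kernels on unknown manifolds appear in Berenfeld and Hoffmann (2021) and Divol (2022). The test in Section E.2 correlates the output with hidden signs, in the spirit of tracing attacks (Dwork et al., 2015).

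## 6. Discussion

A neighborhood graph from a smooth density contains a graph of comparable size from every power of that density, and this subgraph can be found without coordinates. Its size is limited only by mass and by Fisher information. For rough densities it is limited by what happens below the sample spacing.

Some cases remain open. At $\beta=d/2$, Theorem 4.2(i) gives $m=n^{1-o(1)}$, but we do not know whether linear size is possible. We do not treat boundaries, and the constant $c$ in Theorem 4.3 is not optimized. Our lower bounds concern the law of the selected positions, so a particular graph statistic may tolerate a larger $m$. All results are asymptotic, and the rules are not tuned for practical sample sizes.

---

# Supplement: Proofs

Put $\gamma=\alpha-1$. Constants $C,c>0$ do not depend on $n$, on $p\in\mathcal P$ or on the location, and $n$ is large. "Whp" means with probability $1-o(1)$, uniformly over $\mathcal P$. The constants that a rule must know can be chosen independently of $M$, because small balls have asymptotically Euclidean volume.

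## A. Tools

### A.1. Fresh samples on request

Let $\Pi$ be a Poisson process on $M\times(0,\infty)$ with intensity $p(x)\,dx\,dt$. We maintain a **level** function $\ell$ on $M$, initially zero. A **request** with profile $\psi\ge0$ returns the positions $x$ of all $(x,t)\in\Pi$ with $\ell(x)<t\le\ell(x)+\psi(x)$. It then replaces $\ell$ by $\ell+\psi$. The profile may depend on earlier answers and on independent randomness.

By induction, the part of $\Pi$ above $\ell$, shifted down by $\ell$, is a copy of $\Pi$ independent of the past. So each answer is a fresh Poisson process of intensity $\psi p$, and different answers are disjoint.

Fix $\varepsilon\in(0,1/20]$. We realize the part of $\Pi$ below height $(1-\varepsilon)n$ by giving independent uniform heights to the first $N$ sample points, where $N$ is Poisson with mean $(1-\varepsilon)n$. Whp $N\le n$. Hence a procedure whose level whp stays below $(1-\varepsilon)n$ can be run on the sample, at a cost of $o(1)$ in total variation. It only has to evaluate its profiles at vertices. If a run exceeds $n^2$ requests or keeps fewer than $m$ vertices, it returns $m$ arbitrary vertices.

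**Lemma A.1 (Last Step).** *Let $c\le g\le C$. Consider a Poisson process with intensity $\mu g(1+O(b))$, where $\mu\to\infty$ and $\mu\int g\ge(1+c)m$. Then $m$ of its points, chosen at random, are within total variation distance $C\sqrt\mu\,b+o(1)$ of an i.i.d. sample from $g/\int g$.*

*Proof.* Poisson processes with intensities $\lambda,\lambda'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$. Their distance is therefore at most $\|\sqrt\lambda-\sqrt{\lambda'}\|_2$. So we may pass to intensity $\mu g$ at a cost of $C\sqrt\mu\,b$. That process whp has at least $m$ points, and given their number they are i.i.d. ∎

### A.2. Bounded unbiased estimators

Except in Section D, fix $H$ with
$$nH^d/\log n\to\infty,\qquad nH^d\le\log^2n,\qquad nH^d=o(k).$$
Whp every ball of radius $CH$ contains fewer than $k$ sample points. The graph then supplies all distances up to $CH$, and our rules use no others.

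A request is **standard at $x$** if $\psi\le CH^{-d}\mathbf 1_{\mathbb B(x,CH)}$. A number $u$ is **estimable at $x$** if some procedure returns $\xi$ with $|\xi|\le C$ and $\mathbb E\xi=u$, using standard requests whose number has a uniformly exponential tail. Repeated runs are independent.

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). *If $I\subset(0,1)$ is a closed interval and $F:I\to(0,1)$ is real analytic, then a coin of bias $F(u)$ can be simulated from independent coins of unknown bias $u\in I$. The number of tosses has an exponential tail, uniformly in $u$.*

**Lemma A.2 (Estimable Numbers).**

*(a) Sums and products of estimable numbers are estimable.*

*(b) Let $u$ be estimable and lie in a fixed compact interval on which $F$ is real analytic. Then $F(u)$ is estimable, with a nonnegative estimator if $F>0$.*

*(c) If $g$ is known and $|g|\le CH^{-d}\mathbf 1_{\mathbb B(x,CH)}$, then $\int gp$ is estimable at $x$.*

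*Proof.* For (a), use independent runs. For (b), take $C$ large and turn $\xi$ into a coin of conditional bias $\frac12+\xi/(4C)$. Apply the quoted result to an affine rescaling of $F$. If $F>0$, a multiplicative rescaling suffices. Exponential tails survive this composition: if the total cost exceeds $j$, then either more than $cj$ tosses were used, or the first $cj$ tosses cost more than $j$. Both events are exponentially unlikely for small $c$. For (c), the request $g^\pm$ is empty with probability $\exp(-\int g^\pm p)$. Apply (b) with $F=-\log$. ∎

**Lemma A.3 (Congestion).** *Consider a set of points with at most $anH^d$ members in each ball of radius $C'H$, for a sufficiently large constant $C'$. Each member is independently active with probability $\pi$. An active member makes standard requests at its position, and their number has a uniformly exponential tail. Then whp the level rises by at most $(Ca\pi+o(1))n$ everywhere.*

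*Proof.* Cover $M$ by $O(H^{-d})$ balls of radius $H$. The number $R$ of requests that touch a given ball satisfies $\mathbb Ee^{cR}\le\exp(C\pi anH^d)$. So $R\le C\pi anH^d+C\log n$ with probability at least $1-n^{-2}$. Each request adds at most $CH^{-d}$ to the level. A union bound finishes the proof. ∎

### A.3. Local averages

Write $M$ near $x$ as a graph over its tangent space. The squared distance to $x$ is then $u^TA(x,u)u$, with $A$ smooth and symmetric and $A(x,0)=I$. The substitution $w=A^{1/2}u$ gives a chart $\Phi(x,\cdot)$ of $\mathbb B(x,s_0)$ with
$$|\Phi(x,w)-x|=|w|.$$
Its volume element satisfies $\mathcal J(x,0)=1$. Both $\Phi$ and $\mathcal J$ can be taken locally smooth in $x$, and $s_0$ is uniform by compactness.

Fix a smooth $\varphi\ge0$ on $[0,\infty)$, supported in $[0,1]$, with $\int_{\mathbb R^d}\varphi(|w|^2)\,dw=1$. Set
$$\varphi_s(x,y)=s^{-d}\varphi(|x-y|^2/s^2),\qquad P_s(x)=\int\varphi_s(x,y)p(y)\,dy,\qquad P_0=p.$$
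Then $P_s(x)=\int\varphi(|w|^2)\,p(\Phi(x,sw))\,\mathcal J(x,sw)\,dw$. In a Taylor expansion the odd terms cancel. Thus $P_s(x)$ equals a polynomial in $s^2$ of degree less than $q$, with bounded coefficients, up to an error $O(s^\beta)$. In particular $P_s=p+O(s^{\min\{\beta,2\}})$. The function $e^{-P_s(x)}$ has an expansion of the same kind.

Let $L_1,\dots,L_q$ be the Lagrange polynomials for the nodes $1^2,\dots,q^2$. They reproduce the polynomial part exactly. So for $f(s)=P_s(x)$ or $f(s)=e^{-P_s(x)}$, and $0\le h\le s$,
$$\sum_lL_l(h^2/s^2)f(ls)=f(h)+O(s^\beta),\tag{1}$$
$$\sum_l\big(L_l(0)-L_l(h^2/s^2)\big)f(ls)=f(0)-f(h)+O(h^\beta+h^2s^{\beta-2}).\tag{2}$$
For $0\le h\le H$ define
$$\tilde P_h(x)=\sum_lL_l(h^2/H^2)P_{lH}(x)=P_h(x)+O(H^\beta).\tag{3}$$
It lies in $[e^{-B}/2,2e^B]$. By Lemma A.2, each fixed real power of it is estimable with a nonnegative estimator.

## B. Proof of Theorem 4.1(i)

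We first correct the number of points in small patches, and then their positions. The counts are corrected through arrival times, using the next lemma. Let $\Gamma_N$ denote a Gamma variable of shape $N$ and rate one.

**Lemma B.1 (Powers of Arrival Times).** *Let $cN\le N'\le N$ and $\alpha^2N'\le(1-\varepsilon)N$. There is a random variable $U$, independent of $\Gamma_N$, with*
$$d_{TV}(\alpha\log\Gamma_N+U,\ \log\Gamma_{N'})\le Ce^{-c'N}.$$

*Proof.* Let $X$ and $Y$ be $\alpha\log\Gamma_N$ and $\log\Gamma_{N'}$, both centered. Put
$$F(z)=N^{-1}\big(\log\mathbb Ee^{NzY}-\log\mathbb Ee^{NzX}\big).$$
Since $\mathbb E\,\Gamma_N^z=\Gamma(N+z)/\Gamma(N)$, the function $F$ is analytic on a fixed disc around zero. There the asymptotics of the trigamma function give
$$F''(z)=\frac1{N'/N+z}-\frac{\alpha^2}{1+\alpha z}+O(1/N).$$
We have $F(0)=F'(0)=0$ and $v:=F''(0)\in[\varepsilon/2,C]$. Fix $\delta>0$, independent of $N$, with $|F''-v|\le v/10$ on $|z|\le2\delta$. Define the real function
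$$w(x)=\frac N{2\pi}\int_{-\delta}^\delta e^{N(F(it)-itx)}\,dt.$$
The product formula for the Gamma function gives
$$|\mathbb Ee^{iNtY}|=\prod_{j\ge0}\Big(1+\frac{N^2t^2}{(N'+j)^2}\Big)^{-1/2}\le(1+t^2/4)^{-N/2}.$$
By Fourier inversion, $\mathbb Ew(y-X)$ therefore differs from the density of $Y$ by $O(e^{-cN})$, uniformly in $y$.

We claim that $w$ is nonnegative up to such an error. Shift the contour to $\operatorname{Re}z=a$, where $|a|\le\delta/2$ and $ax\ge0$. On the two horizontal segments $\operatorname{Re}F\le-v\delta^2/4$, so they contribute $O(e^{-cN})$. Let $I=F'([-\delta/2,\delta/2])$.

If $x\in I$, choose $a$ with $F'(a)=x$. The vertical integral is $e^{N(F(a)-ax)}$ times
$$\int_{-\delta}^\delta e^{N(F(a+it)-F(a)-itF'(a))}\,dt.$$
This integral is real by symmetry. By Laplace's method it equals $(1+o(1))\sqrt{2\pi/(NF''(a))}$, uniformly in $a$, so it is positive.

If $x\notin I$, choose $a=\pm\delta/2$. On the vertical segment, $\operatorname{Re}(F(z)-zx)\le F(a)-aF'(a)\le-c$. So $w(x)=O(e^{-cN})$.

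Hence $w_+=\max\{w,0\}\mathbf 1_I$ is uniformly within $O(e^{-cN})$ of $w$. It follows that $\mathbb Ew_+(y-X)$ is uniformly within $O(e^{-cN})$ of the density of $Y$. The same holds in $L^1$, because $I$ is bounded, $\int w_+\le CN$, and $\Pr(|X|>1)+\Pr(|Y|>1)\le Ce^{-cN}$. Normalize $w_+$ and undo the centering to obtain the law of $U$. ∎

Now set $\varepsilon=\eta/20$. Choose $h_0=o(h)$ and $h=o(H)$ with $nh_0^d/\log n\to\infty$.

**Step 1: patches.** Request $\psi\equiv\varepsilon n$, and call the answer $Z_0$. Put $\hat p(x)=(\varepsilon n)^{-1}\sum_{y\in Z_0}\varphi_h(x,y)$. Bernstein's inequality and a union bound over a polynomially fine net show that whp:

- $\sup|\hat p-p|=o(1)$;
- every ball $\mathbb B(x,h_0/2)$ has at least $cnh_0^d$ points of $Z_0$;
- every ball $\mathbb B(x,2h)$ has at most $Cnh^d$ points of $Z_0$.

Condition on such a $Z_0$. Let $Z$ be a maximal $h_0$-separated subset, and let $z(y)\in Z$ be nearest to $y\in Z_0$. Define
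$$w_z=\sum_{y:\,z(y)=z}\frac1{\varepsilon n\,\hat p(y)},\qquad\Omega(x)=\sum_{z\in Z}w_z\varphi_h(z,x).$$
Then $w_z\ge ch_0^d$. Replacing $z(y)$ by $y$ changes each kernel value by $O(h_0h^{-d-1})$. Also $\hat p(y)=p(x)+o(1)$ for all $y$ that contribute to $\Omega(x)$. Hence $\Omega=1+o(1)$ uniformly. Put
$$\tau=\frac{1-8\varepsilon}{\max\{1,\alpha^2\}}\min_{z\in Z}\hat p(z)^{1-\alpha}.$$

**Step 2: counts.** For each $z\in Z$ let
$$T=(1-3\varepsilon)nw_z,\quad T'=\tau nw_z,\quad N=\lfloor(1-\varepsilon)T\hat p(z)\rfloor,\quad N'=\lceil(1+\varepsilon)T'\hat p(z)^\alpha\rceil.$$
Then $N/\log n\to\infty$, $N'\ge cN$ and $\max\{1,\alpha^2\}N'\le(1-\varepsilon)N$.

Request $T\varphi_h(z,\cdot)$, and give the returned points independent uniform times in $[0,T]$. The times form a Poisson process of rate $P=P_h(z)$. Independently of them, the positions are i.i.d. with density $\varphi_h(z,\cdot)p/P$. Up to an event of probability $O(e^{-cN})$, the $N$-th arrival time $G$ exists and has the law of $\Gamma_N/P$.

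By Lemma B.1, $G'=G^\alpha e^U$ has the law of $\Gamma_{N'}/P^\alpha$, up to an error $O(e^{-cN})$. This is the $N'$-th arrival time of a Poisson process of rate $P^\alpha$, and it exceeds $T'$ except with probability $O(e^{-cN})$. Draw $N'-1$ uniform numbers in $[0,G']$ and count those below $T'$. Up to the same error, the count is Poisson with mean $T'P^\alpha$. It is always less than $N$. Retain that many of the earliest returned points.

The errors sum to $o(1)$ over all $z$. We may therefore assume that the retained sets are independent Poisson processes with intensities
$$\tau nw_z\,\varphi_h(z,x)\,P_h(z)^\gamma\,p(x).\tag{4}$$

**Step 3: positions.** Let $x$ be retained in patch $z$, so that $|x-z|\le h$. By (3), $\tilde P_0(x)-\tilde P_h(z)=\int gp$ for a known $g$ with $|g|\le C(h/H)H^{-d}\mathbf 1_{\mathbb B(x,CH)}$. By Lemma A.2, the number
$$u=\tilde P_0(x)/\tilde P_h(z)-1$$
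has an estimator $\xi$ with $|\xi|\le Ch/H$.

Let $\pi=\sqrt{h/H}$. With probability $1-\pi$ put $\zeta=1$. Otherwise draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and use independent copies of $\xi$ to form
$$\zeta=1+\pi^{-1}2^J\binom\gamma J\xi_1\cdots\xi_J.$$
Since $|\binom\gamma j|\le(1+|\gamma|)^j$, we always have $\zeta=1+O(\pi)$. Moreover,
$$\mathbb E\zeta=(1+u)^\gamma=\big(p(x)/P_h(z)\big)^\gamma(1+O(H^\beta)).$$
Keep $x$ with probability $(1-\varepsilon)\zeta/\Omega(x)\in[0,1]$. These decisions use fresh requests, so they are independent. Multiply (4) by the mean acceptance probability and sum over $z$. The kept points form a Poisson process of intensity
$$(1-\varepsilon)\tau n\,p^\alpha\,(1+O(H^\beta)).$$

**Conclusion.** The points treated in Step 3 lie below height $n$ in $\Pi$, so whp there are $O(nH^d)$ of them in each ball of radius $C'H$. Lemma A.3 with $\pi\to0$ shows that Step 3 raises the level by $o(n)$. The total level is at most
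$$\varepsilon n+(1-3\varepsilon)n\Omega+o(n)\le(1-\varepsilon)n.$$
Finally, $(1-\varepsilon)\tau\int p^\alpha\ge(1-10\varepsilon)\kappa(p)$, and $\sqrt nH^\beta\to0$ because $\beta>d/2$. Lemma A.1 completes the proof. ∎

## C. Proof of Theorem 4.2(i)

In both cases we obtain **candidates** from one request with constant profile. We then accept or reject each candidate using fresh requests. The accepted candidates thus form a Poisson process.

### C.1. The case $\alpha<1$

Request the candidates with $\psi\equiv C_1m$. The expected number of candidates in a ball of radius $2H$ is $O(n^{\rho-1}\log^2n)$. By a union bound, whp no ball of radius $H$ contains more than $C_2$ candidates, where $C_2$ depends only on $\rho$.

Let $A_0=\sum_l|L_l(0)|$. By the theorem of Nacu and Peres, some algorithm turns coins of bias $\frac12+e^{-p(x)}/(4A_0)$ into a coin of bias $c\,p(x)^\gamma$. It needs more than $C_3\log n$ tosses with probability at most $1/n$. We stop it at that point, and we feed it approximate coins as follows.

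Define $s_j$ by $ns_j^d=C_4\min\{j^2,\log n\}$. For toss $j$, request $\varphi_{ls_j}(x,\cdot)$ for $l=1,\dots,q$. Let $E_l$ indicate that the $l$-th answer is empty. Toss a coin of bias
$$\frac12+\frac1{4A_0}\sum_lL_l(0)E_l.$$
By (1), its mean is within $O(s_j^\beta)$ of the ideal bias. Couple the approximate and ideal tosses independently for each $j$. Whether the ideal run reaches toss $j$ depends only on earlier tosses. So the two runs differ with probability at most
$$\frac1n+\sum_jCe^{-cj}s_j^\beta=O(n^{-\beta/d}).$$
Thus $x$ is accepted with probability $c\,p(x)^\gamma(1+O(n^{-\beta/d}))$.

One candidate raises the level only on $\mathbb B(x,H)$, and by at most $C\sum_{j\le C_3\log n}s_j^{-d}\le C(2+C_3)n/C_4$. For $C_4$ large, the total level is whp at most $n/2$. For $C_1$ large, Lemma A.1 bounds the error by $C\sqrt m\,n^{-\beta/d}+o(1)\le C\sqrt t+o(1)$. ∎

### C.2. The case $\alpha>1$

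**Scales.** Put
$$\nu=n^{-(d-2\beta)/(Kd+2\theta)},\qquad h=(\nu/n)^{1/d},\qquad b=n^{-\beta/d}\nu^{\theta/d}.$$
Then $n\nu^K=b^{-2}=n^\rho$. If $\beta\le2$, let $s=h$. If $\beta>2$, define $s$ by
$$ns^{d+2}=Ah^2,\tag{5}$$
with a constant $A$ chosen below. In that case $ns^d\asymp h^2/s^2\asymp\nu^{2/(d+2)}$. Since $n^{-1+c}\le\nu\le n^{-c}$ and $\theta\le\beta$, we have in both cases
$$b\asymp h^2s^{\beta-2},\qquad ns^d\le n^{-c},\qquad H^{2\beta}=o(b).\tag{6}$$
For $\beta>2$ we also have $h^2H^\beta=o(b)$. Indeed, $s\ge cn^{-(d+4)/(d(d+2))}$ and $(\beta-2)(d+4)<\beta(d+2)$.

**Short-range estimators.** Let $g$ be supported in $\mathbb B(x,qs)$, with $|g|\le a'n$ for a constant $a'$. For a small constant $\eta_0$, request $\eta_0g^\pm/a'$ and let $N^\pm$ be the sizes of the answers. Return
$$(a'/\eta_0)\big(\min\{N^+,C_0\}-\min\{N^-,C_0\}\big).\tag{7}$$
A Poisson variable $N$ of mean $\mu$ satisfies $\mathbb E(N-C_0)_+\le\mu^{C_0+1}$, and here $\mu=O(n^{-c})$. So for an integer $C_0$ depending only on $d,\alpha,\beta$, the estimator (7) has mean $\int gp+O(n^{-2})$. It is bounded by $a'C_0/\eta_0$, and it is nonnegative if $g\ge0$.

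**The main factor.** Taking $g=\nu\varphi_h(x,\cdot)$ gives independent nonnegative estimators $R_1,\dots,R_K$ of $\nu P_h(x)$, up to $O(n^{-2})$. Let $\lambda=\gamma-K+1\in(0,1]$. Let $Q_0,Q_1$ be independent nonnegative estimators of $\tilde P_h(x)^\lambda$ and $\tilde P_h(x)^{\lambda-1}$. Put
$$\zeta_1=R_1\cdots R_{K-1}\big((1-\lambda)\nu Q_0+\lambda R_KQ_1\big).$$
This is bounded and nonnegative. The expression $(1-\lambda)\tilde P_h^\lambda+\lambda P_h\tilde P_h^{\lambda-1}$ is the tangent of $y\mapsto y^\lambda$ at $\tilde P_h$, evaluated at $P_h$. By (3) it equals $P_h^\lambda+O(H^{2\beta})$. With (6) we get
$$\mathbb E\zeta_1=\nu^KP_h(x)^\gamma(1+O(b)).$$
If $\beta\le2$, then $P_h=p+O(b)$, and we put $\zeta_2=1$.

**The correction for $\beta>2$.** Let
$$g=\sum_l\big(L_l(0)-L_l(h^2/s^2)\big)\varphi_{ls}(x,\cdot).$$
By (5), $|g|\le Cn/A$. By (2), $\int gp=p(x)-P_h(x)+O(b)$, which is $O(h^2)$. Multiply the estimator (7) for this $g$ by an estimator of $1/\tilde P_h(x)$. Since $h^2H^\beta=o(b)$, the product $\xi$ satisfies
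$$|\xi|\le\frac C{\eta_0A},\qquad\mathbb E\xi=\frac{p(x)}{P_h(x)}-1+O(b)=O(h^2).$$
With independent copies, put $\zeta_2=\sum_{j=0}^d\binom\gamma j\xi_1\cdots\xi_j$. If $\eta_0A$ is large, then $0\le\zeta_2\le2$. Since $h^{2(d+1)}\le n^{-2}$, we have $\mathbb E\zeta_2=(p(x)/P_h(x))^\gamma+O(b)$.

**Conclusion.** Request candidates with $\psi\equiv an$, where $a\le1/8$. Accept each with probability $c\,\zeta_1\zeta_2$, where $c$ makes this at most one. The accepted points have intensity $ac\,n^\rho p^\alpha(1+O(b))$.

By (6), whp each ball of radius $qs$ contains at most $C_2$ candidates, where $C_2$ depends only on $d,\alpha,\beta$. Each candidate makes at most $K+2d$ short-range requests, each of height at most $\eta_0n$. Choose $\eta_0$ so that these raise the level by at most $n/4$. Then choose $A$, and then $c$. By Lemma A.3, the standard requests add at most $(Ca+o(1))n$. So the level stays below $n/2$ when $a$ is at most some constant $a_0$.

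For $t$ below some $t_0>0$, we can take $a$ proportional to $t$ and apply Lemma A.1. The error is at most $C\sqrt m\,b+o(1)\le C\sqrt t+o(1)$. For $t\ge t_0$ the claim is trivial after increasing $C$. ∎

## D. Proof of Theorem 4.3

Use Sections A.1 and A.2 with $H=r$. Let $\omega_d$ be the volume of the unit ball, and put $\mathcal Ag(x)=(\omega_dr^d)^{-1}\int_{\mathbb B(x,r)}g$. Apart from one constant profile, all profiles will be $(\omega_dr^d)^{-1}\mathbf 1_{\mathbb B(y,r)}$ for vertices $y$. The adjacency matrix suffices to evaluate them.

Define
$$F_0=1,\quad F_{j+1}=\frac{F_j}{\mathcal A(pF_j)},\qquad v_0=1,\quad v_{j+1}=\frac{v_j}{\mathcal Av_j},\qquad v=v_q.$$
For $j\le q$ these functions lie between two positive constants.

**Each $F_j(x)$ is estimable.** Suppose this holds for $j$. By Lemma A.2(b) we can toss coins of bias $F_j(y)/C$. Request the profile centered at $x$, and toss such a coin for each returned point $y$. All coins fail with probability $\exp(-\mathcal A(pF_j)(x)/C)$. The number of returned points is Poisson with bounded mean, so the cost has an exponential tail. By Lemma A.2, $F_{j+1}(x)$ is estimable.

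**The product $pF_q$ is close to $v$.** The number $\mathcal Ag(x)$ is the average of $g(\Phi(x,rw))\mathcal J(x,rw)$ over $|w|\le1$. Hence $\mathcal A$ is bounded on each space $C^\sigma$, and
$$\|g-\mathcal Ag\|_{C^{\sigma-1}}\le Cr\|g\|_{C^\sigma}\quad(\sigma>1),\qquad\|g-\mathcal Ag\|_\infty\le Cr^\sigma\|g\|_{C^\sigma}\quad(\sigma\le1).$$
The first bound follows by differentiating in $r$. For smooth $g$, symmetry in $w$ gives $g-\mathcal Ag=O(r^2)$ in every $C^\sigma$. So $v_j=1+O(r^2)$ in every $C^\sigma$.

The functions $u_j=pF_j$ satisfy the same recursion as the $v_j$. Their differences $\Delta_j=u_j-v_j$ obey
$$\Delta_{j+1}=\frac{\Delta_j-\mathcal A\Delta_j}{\mathcal Au_j}-\frac{(v_j-\mathcal Av_j)\,\mathcal A\Delta_j}{\mathcal Au_j\,\mathcal Av_j}.$$
By induction, $\|\Delta_j\|_{C^{\beta-j}}\le Cr^j$ for $j<q$. One more step gives $\|\Delta_q\|_\infty\le Cr^\beta$.

**Conclusion.** Request candidates with $\psi\equiv Cm$, and accept $x$ with probability proportional to $F_q(x)^{1-\alpha}$. The resulting intensity is proportional to $p^\alpha v^{1-\alpha}(1+O(r^\beta))$. For $m\le cn$, Lemma A.3 keeps the level below $n/2$, and Lemma A.1 gives the bound. If $\beta\le2$, then $v=1+O(r^\beta)$ is absorbed in the error. If rigid motions act transitively on $M$, then $v$ is constant. ∎

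## E. Lower Bounds

### E.1. Proof of Theorem 4.1(ii)

Discarding selected points cannot increase the error. So assume $m=\lceil\kappa_1n\rceil$, where $\kappa_1=(1+\eta)\kappa(p_0)$. Write $\overline p_0=(p_0)_\alpha$. On some nonempty open set $O$,
$$\kappa_1\max\{1,\alpha^2\}\,\overline p_0\ge(1+\eta/2)\,p_0.$$
If $|\alpha|\le1$, a true sample from $\overline p_0$ has more than $(1+\eta/4)n\int_Op_0$ points in $O$, with probability tending to one. The data have fewer. Hence $\operatorname{err}(p_0)\to1$.

Let $|\alpha|>1$. Choose smooth $g_1,\dots,g_J$ with disjoint supports in $O$ such that $\int g_jp_0=\int g_j\overline p_0=0$ and $\int g_j^2p_0=1$. The family $p^\vartheta\propto p_0\exp(\sum_j\vartheta_jg_j)$ has the identity as Fisher information at $\vartheta=0$. From $m$ points $y_i$ form
$$\hat\vartheta_j=\frac{\sum_ig_j(y_i)}{\alpha m\int g_j^2\overline p_0}.$$
For fixed $z\in\mathbb R^J$ let $\vartheta=z/\sqrt n$, and consider the event
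$$\mathcal E_z=\big\{|\sqrt n\,\hat\vartheta-z|^2>J/(1+\eta/4)\big\}.$$
For a true sample from $(p^\vartheta)_\alpha$, the vector $\sqrt n\,\hat\vartheta-z$ tends to a centered Gaussian with independent coordinates. Their variances are $(\kappa_1\alpha^2\int g_j^2\overline p_0)^{-1}\le(1+\eta/2)^{-1}$. So the limiting probability of $\mathcal E_z$ is at most $\Pr\big(\chi_J^2>J\frac{1+\eta/2}{1+\eta/4}\big)$.

For the output of a rule, $\hat\vartheta$ is a randomized estimator based on $n$ draws from $p^\vartheta$. We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a model that is differentiable in quadratic mean with identity information, and any bowl-shaped loss $L$, it states that
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{z\in F}\ \mathbb E_{z/\sqrt n}\,L(\sqrt n\,\hat\vartheta-z)\ \ge\ \int L\,dN(0,I).$$
Take the indicator loss that defines $\mathcal E_z$. Since $p^{z/\sqrt n}\in\mathcal U$ for large $n$,
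$$\liminf_n\sup_{\mathcal U}\operatorname{err}\ \ge\ \Pr\Big(\chi_J^2>\frac J{1+\eta/4}\Big)-\Pr\Big(\chi_J^2>J\frac{1+\eta/2}{1+\eta/4}\Big).$$
The right side tends to one as $J\to\infty$. ∎

### E.2. Proof of Theorem 4.2(ii)

**A random density.** Take coordinates on a piece of $M$ in which the volume is Lebesgue measure. They are obtained from any chart by integrating the volume element along one axis. Place $J\asymp s^{-d}$ disjoint cubes $Q_j$ of side $s$ there. For $x\in Q_j$, let $u_x\in[0,1]^d$ be its relative position. The **core** of $Q_j$ is the part where $u_x\in[\frac14,\frac34]^d$. The cores together occupy a fraction $\varpi\ge c$ of the volume of $M$.

Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $e(u)=(1,u_1,\dots,u_d,|u|^2)$. For independent uniform $\sigma_j\in\{\pm1\}^{d+2}$, put
$$f_\sigma(x)=1+\delta\,\chi(u_x)\,\sigma_j\cdot e(u_x)\quad\text{on }Q_j,$$
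and $f_\sigma=1$ elsewhere. Here $\delta=c_1s^\beta$, with $c_1$ so small that $p^\sigma=f_\sigma/\int f_\sigma$ lies in $\mathcal P$.

**Parameters.** Write $\omega=2ns^d/V$.

- If $\alpha<1$, let $g=(1-\alpha)/8$ and $\Lambda=0$. Choose $s$ so that $\omega=4g$.
- If $\alpha>1$, let $g=(\alpha-K)/8$. Take $\nu,h,s$ as in Section C.2, and let $\Lambda=s^2/h^2$. Then $d\Lambda\omega\le g$ for large $n$, provided that we now choose the constant $A$ in (5) small.

In all cases
$$\frac\delta{1+\Lambda}\asymp n^{-\rho/2},\qquad ms^d\to0,\qquad(1+\Lambda)\,\delta\log^2n\to0.\tag{8}$$
For the last statement when $\alpha>1$ and $\beta>2$, note that $\Lambda\delta\le Cn^{2/(d+2)-2/d}$.

**The test.** For $u'\in[0,1]^d$ define $a(u')\in\mathbb R^{d+2}$ by
$$a(u')\cdot e(u)=1-\Lambda|u-u'|^2\quad\text{for all }u.$$
Then $|a(u')|\le C(1+\Lambda)$. For a set $Y$ of $m$ points, let $Y_j$ be the number of its points in the core of $Q_j$. Put
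$$S=\sum_jY_j,\qquad T=\sum_j\ \sum_{y\in Y\cap\operatorname{core}(Q_j)}a(u_y)\cdot\sigma_j,$$
$$\mathcal E=\Big\{S\ge\varpi m/2,\quad\sum_jY_j^2\le2m,\quad|T-\alpha\delta S|\le g\delta S\Big\}.$$
All probabilities below include the average over $\sigma$.

**A true sample passes.** Let $Y$ be i.i.d. from $(p^\sigma)_\alpha$. Since $\int f_\sigma^\alpha=V(1+O(\delta))$, we have $S/(\varpi m)\to1$ in probability. Also $\mathbb E\sum_jY_j(Y_j-1)\le Cm^2s^d=o(m)$. Next,
$$\mathbb E[T\mid\sigma]=\frac{ms^d}{\int f_\sigma^\alpha}\sum_j\int_{[1/4,3/4]^d}\big(a(u)\cdot\sigma_j\big)\big(1+\delta\,\sigma_j\cdot e(u)\big)^\alpha\,du.$$
The integrals are i.i.d. and bounded by $C(1+\Lambda)$. Because $a(u)\cdot e(u)=1$, their mean is $2^{-d}\alpha\delta+O((1+\Lambda)\delta^2)$. Further, $\operatorname{Var}(T\mid\sigma)\le C(1+\Lambda)^2m$. Together with (8), this gives
$$T=(\alpha+o(1))\,\delta\varpi m+R,\qquad\mathbb ER^2\le C(1+\Lambda)^2m.$$
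By (8), $m\delta^2/(1+\Lambda)^2\asymp t$. Chebyshev's inequality yields $\Pr(\mathcal E)\ge1-C/t-o(1)$.

**A selected sample fails.** Let $X$ be a Poisson process with intensity $(2n/V)f_\sigma$. Whp it has at least $n$ points. Apply the rule to $n$ of them, chosen at random, and let $Y\subset X$ be the output. Up to $o(1)$, this has the law of the rule's output under $p^\sigma$.

Given $X$, the vectors $\sigma_j$ are independent of each other and of $Y$. Since $\omega=O(1)$, whp each cube holds at most $\log n$ points of $X$. The log-likelihood of $\sigma_j$ is then $\delta\,\sigma_j\cdot\Psi_j+O(\delta^2\log n)$ plus a constant, where
$$\Psi_j=\sum_{x\in X\cap Q_j}\chi(u_x)e(u_x)-\omega\int\chi e.$$
Therefore $\mathbb E[\sigma_j\mid X]=\delta\Psi_j+O(\delta^2\log^2n)$. By (8), a selected point $y$ in the core of $Q_j$ contributes $\delta(I_y+o(1))$ to $\mathbb E[T\mid X,Y]$, where
$$I_y=\sum_{x\in X\cap Q_j}\chi(u_x)\big(1-\Lambda|u_x-u_y|^2\big)-\omega\int\chi(u)\big(1-\Lambda|u-u_y|^2\big)\,du.$$

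If $\alpha<1$, then $\Lambda=0$, and the term $x=y$ gives $I_y\ge1-\omega=\alpha+4g$.

If $\alpha>1$, let $N(y)$ count the points of $X$ in the cube of $y$ within coordinate distance $h$ of $y$, including $y$ itself. Only these points give positive terms in the sum. So $I_y\le N(y)+g$, and
$$\sum_yI_y\le(K+g)S+R',\qquad R'=\sum_{x\in X\cap\bigcup_jQ_j}N(x)\,\mathbf 1\{N(x)>K\}.$$
By the Mecke formula for Poisson processes, $\mathbb ER'\le Cn\nu^K=Cn^\rho$. Thus $R'\le g\varpi m/2$, except with probability $C/t$. If this holds and $S\ge\varpi m/2$, then $\sum_yI_y\le(K+2g)S=(\alpha-6g)S$.

The first two conditions in $\mathcal E$ depend only on $Y$. When they hold, and outside the exceptional events above, we have shown in both cases that
$$\big|\mathbb E[T\mid X,Y]-\alpha\delta S\big|\ge3g\delta S.$$
Moreover, $\operatorname{Var}(T\mid X,Y)\le C(1+\Lambda)^2\sum_jY_j^2\le C(1+\Lambda)^2m$. Chebyshev's inequality and (8) give $\Pr(\mathcal E)\le C/t+o(1)$.

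For each $\sigma$, the event $\mathcal E$ is a test between the output of the rule and a true sample. Hence the average of $\operatorname{err}(p^\sigma)$ over $\sigma$ is at least $1-C/t-o(1)$. ∎
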